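# A Complete Comparison of Input Sequences for Noise-Free PAC Learning under a Fixed Distribution, and an Application to Alpha-Mixing Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consider PAC learning of $[0,1]$-valued functions on a standard Borel space, with exact labels, a known input law, and error measured by a fixed nonatomic distribution. We compare two arbitrary random input sequences. Every family learnable from the first is learnable from the second if and only if every Borel set of finite tuples that the first hits almost surely is also hit almost surely by the second. Neither stationarity nor mixing is assumed. For stationary ergodic inputs the criterion becomes an absolute continuity relation. It follows that an alpha-mixing Markov chain preserves learnability from i.i.d. inputs exactly when it is beta-mixing. No positive bound on the alpha-mixing coefficients guarantees preservation, in contrast with Vidyasagar's result for concept classes. Finally, a subsampling rule that uses no knowledge of the law transfers any fixed-sample i.i.d. guarantee, in the limit, to every alpha-mixing process that does preserve learnability.**

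## I. Introduction

Let $X$ be a standard Borel space, $P$ a nonatomic probability measure on $X$, and $\mathcal F$ a family of measurable functions from $X$ to $[0,1]$. A learner observes random inputs $\mathcal X_1,\dots,\mathcal X_n$ of known law, together with the exact values $f(\mathcal X_t)$ of an unknown $f\in\mathcal F$. The family is PAC (probably approximately correct) learnable if $f$ can be approximated in $L^1(P)$, with high probability, from a number of samples that does not depend on $f$. A basic question about dependent data is this: if a family can be learned from one input sequence, for instance an i.i.d. one, from which other sequences can it be learned?

Vidyasagar [25] proved that finite metric entropy suffices for learning from $\alpha$-mixing inputs, whatever the mixing rate. For concept classes (families of binary functions), finite metric entropy is also necessary [5]. He concluded that a concept class learnable from i.i.d. inputs is learnable from every $\alpha$-mixing process with the same marginal.

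That reasoning does not cover real-valued families. The functions $(1+\cos 2\pi kx)/2$, $k\ge1$, have infinite metric entropy on $[0,1]$, yet the value at one irrational point identifies $k$. More generally, learning from exact real labels is not governed by entropy or by uniform convergence [3], [4], [24].

Most earlier results on dependent inputs give sufficient conditions. Under $\beta$-mixing, widely spaced inputs are almost independent in total variation, so i.i.d. guarantees carry over; this is the idea behind [19] and [26]. Under weaker dependence the family is restricted instead, by finite VC dimension for ergodic inputs [2] or by bracketing entropy for geometrically $\alpha$-mixing inputs [12]. Hanneke [14] gives a necessary and sufficient condition on an arbitrary process, but for consistency at each target separately, with no uniformity in $f$.

Here the question is answered for every pair of input sequences. Call a Borel set of finite tuples a *pattern*. Theorem 1 shows that the learnable families determine, and are determined by, the patterns that occur almost surely in the input. Theorem 2 is an exact finite-sample counterpart. Section IV identifies the stationary ergodic processes for which the conclusion of [25] extends to all function families. It also shows that under $\alpha$-mixing the learner does not need to know the law.

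The closest precedent that we know is Torgersen's comparison of sampling plans for a finite population [23], within Blackwell's theory of experiments [7]. Theorem 2 is of that type. Theorem 1 is asymptotic, and reduces a property that is uniform over targets to a qualitative property of sample paths.

The proofs adapt two existing tools: the filling scheme of Chacon–Ornstein and Rost [10], [21], and the secret sharing scheme of Ito, Saito and Nishizeki [15]. Infinite secret sharing is studied in [11], and secret sharing is used for a different learning lower bound in [16]. The device of storing information in the low-order digits of a label appears in [4].

## II. Learnability and Mixing Processes

Throughout, $X$ is standard Borel and $P$ is nonatomic. An **input sequence** is any random sequence $\mathcal X=(\mathcal X_1,\mathcal X_2,\dots)$ in $X$. An **algorithm** maps $n$ labelled inputs and an independent random seed to a hypothesis $h_n:X\to[0,1]$, and is jointly Borel in all arguments. It may depend on $\mathcal F$, on $P$ and on the input law. Put $d(f,h)=\int|f-h|\,dP$ and

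$$r(n,\epsilon;\mathcal F,\mathcal X):=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \Pr\{d(f,h_n)>\epsilon\}.$$

This quantity is nonincreasing in $n$. The family $\mathcal F$ is **learnable from $\mathcal X$** if it tends to zero for every $\epsilon>0$. A diagonal argument then gives one algorithm that works for all $\epsilon$.

The seed does not affect which families are learnable. Suppose a randomized algorithm fails with probability at most $\delta$ at accuracy $\epsilon$. Fix a $d$-dense sequence of functions, and output its first member that is within $2\epsilon$ of $h_n$ for more than half of the seeds. Outside an event of probability $3\delta$, at least two thirds of the seeds are accurate. The output then exists and is within $3\epsilon$ of $f$.

Stationary processes are indexed by $\mathbb Z$ and have marginal $P$. Their **$\alpha$-mixing coefficient** is

$$\alpha(k):=\sup|\Pr(A\cap B)-\Pr(A)\Pr(B)|,$$

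where $A\in\sigma(\mathcal X_t,\,t\le0)$ and $B\in\sigma(\mathcal X_t,\,t\ge k)$. The coefficient $\beta(k)$ is the total variation distance between the joint law of these two parts of the process and the product of their laws. The coefficient $\rho(k)$ is their maximal correlation. Both dominate $\alpha(k)$. A stationary process is **$\alpha$-mixing** if $\alpha(k)\to0$, and **$\beta$-mixing** if $\beta(k)\to0$. An $\alpha$-mixing process is ergodic.

We use the following known facts. For the first three, see [9, Sections 3–5].

**(M1)** For a stationary Markov chain, each coefficient at lag $k$ equals the corresponding coefficient between $\mathcal X_0$ and $\mathcal X_k$.

**(M2)** (Berbee [6].) An $\alpha$-mixing process with $\beta(k)<1$ for some $k$ is $\beta$-mixing.

**(M3)** (Csáki–Fischer.) If the pairs $(U_i,V_i)$ are mutually independent, the maximal correlation between $(U_i)_i$ and $(V_i)_i$ is the supremum of the maximal correlations of the pairs.

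**(M4)** Let $u,v$ be finite-valued random vectors in a Euclidean unit ball of any dimension, depending on $(\mathcal X_t)_{t\le0}$ and $(\mathcal X_t)_{t\ge k}$ respectively. Then

$$|E\langle u,v\rangle-\langle Eu,Ev\rangle|\le8\alpha(k).$$

Apart from the constant, (M4) is due to Dehling and Philipp [13]. To obtain it, consider the matrix $\Pr(u=a,v=b)-\Pr(u=a)\Pr(v=b)$. Its bilinear form on signs is at most $4\alpha(k)$ by Ibragimov's inequality [25, Theorem 1]. Now apply Grothendieck's inequality, whose constant is less than $2$.

## III. Main Results

Let $X^*$ be the disjoint union of the spaces $X^m$, $m\ge1$. A **pattern** is a Borel set $B\subseteq X^*$. It **occurs** in a finite or infinite sequence $(x_t)$ if $(x_{t_1},\dots,x_{t_m})\in B$ for some $m$ and some indices $t_1,\dots,t_m$. The indices may be repeated and may come in any order. A pattern is **certain** for $\mathcal X$ if it occurs in $(\mathcal X_t)_{t\ge1}$ with probability one.

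**Theorem 1:** *For any two input sequences $\mathcal X$ and $\mathcal Y$, the following are equivalent.*

*(a) Every family learnable from $\mathcal Y$ is learnable from $\mathcal X$.*

*(b) Every pattern certain for $\mathcal Y$ is certain for $\mathcal X$.*

*Moreover, if a pattern certain for $\mathcal Y$ is absent from $\mathcal X$ with probability $c>0$, then some family $\mathcal F$ learnable from $\mathcal Y$ satisfies*

$$r(n,\epsilon;\mathcal F,\mathcal X)\ge c\qquad\text{for all }n\text{ and all }\epsilon<1/12.\tag{1}$$

**Theorem 2:** *For any input sequences $\mathcal X,\mathcal Y$, any $m,n\ge1$ and any $0<\epsilon<1/12$,*

$$\sup_{\mathcal F}\big[r(n,\epsilon;\mathcal F,\mathcal X)-r(m,\epsilon;\mathcal F,\mathcal Y)\big]=\min\Pr\big(\{\mathcal Y_1,\dots,\mathcal Y_m\}\not\subseteq\{\mathcal X_1,\dots,\mathcal X_n\}\big),\tag{2}$$

*where the minimum is over all couplings of the two samples.*

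Two lemmas are needed. The first is the filling scheme, written for an arbitrary sequence.

**Lemma 1:** *Let $Z_1,Z_2,\dots$ be random elements of a measurable space, and let $\nu$ be a $\sigma$-finite measure on that space. There are a randomized stopping time $T\in\mathbb N\cup\{\infty\}$ and a measurable set $D$ such that:*

*(i) $\Pr(T<\infty,\ Z_T\in A)\le\nu(A)$ for every measurable $A$, with equality when $A\subseteq D$;*

*(ii) almost surely on $\{T=\infty\}$, all the $Z_k$ lie in $D$.*

**Proof:** Take densities with respect to a $\sigma$-finite measure that dominates $\nu$ and the laws of all the $Z_k$. Let $c_0$ be the density of $\nu$.

Suppose the rule is defined before step $k$, and let $p_k$ be the density of $\Pr(T\ge k,\ Z_k\in\cdot\,)$. On $\{T\ge k\}$, stop with probability

$$\min\{1,\ c_{k-1}(Z_k)/p_k(Z_k)\},$$

interpreted as $1$ where $p_k=0$. The mass stopped at this step has density $\min(p_k,c_{k-1})$. Put $c_k=c_{k-1}-\min(p_k,c_{k-1})$.

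The measure in (i) has density $c_0-\lim_k c_k$, so (i) holds with $D=\bigcup_k\{c_k=0\}$. Continuing past step $k$ requires $p_k(Z_k)>c_{k-1}(Z_k)$, and hence $c_k(Z_k)=0$. This gives (ii). ∎

For the rest of this section, identify $(X,P)$ with $\{0,1\}^{\mathbb N}$ under the fair coin measure, by a Borel isomorphism [17, Theorem 17.41]. Write $x(s)$ for the $s$-th bit of $x$. A **cell of level $j$** is a set obtained by fixing the first $j$ bits. A pattern is **simple** if it is a finite union of products of cells of one level.

For a binary string $b=b_1b_2\cdots$, put $[b]=\sum_k2b_k3^{-k}$. This number determines the string. Strings with different first digits give numbers at least $1/3$ apart. Strings that share their first $i$ digits give numbers at most $3^{-i}$ apart.

**Lemma 2:** *Let $C_1,C_2,\dots$ be simple patterns and let $L\ge2$ be an integer. There is a family $\mathcal G$ with the following properties.*

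*(i) Every value of every $f\in\mathcal G$ determines $L$, by a rule that does not depend on the $C_i$.*

*(ii) For each $i$, some algorithm returns $h$ with $\sup_x|h(x)-f(x)|\le3^{-i}$ whenever $C_i$ occurs in the sample.*

*(iii) There is a prior on $\mathcal G$ with this property: if no $C_i$ occurs in $(x_1,\dots,x_n)$ and $\epsilon<1/12$, then on these inputs every algorithm has $\Pr\{d(f,h_n)\le\epsilon\}\le2^n/L$.*

**Proof:** Let $j_i$ be the level of $C_i$. Let $\mathcal Q_i$ consist of the sets $Q$ of level-$j_i$ cells such that no product of cells from $Q$ lies in $C_i$. This collection is finite and contains the empty set.

Define finite abelian groups by

$$H_0=\mathbb Z_L,\qquad H_i=H_{i-1}^{\mathcal Q_i},$$

and represent $H_0$ by $\{1,\dots,L\}$. A *key* is a sequence $R=(R_0,R_1,\dots)$ with $R_i\in H_i$ and

$$\sum_{Q\in\mathcal Q_i}R_i(Q)=R_{i-1}\qquad(i\ge1).\tag{3}$$

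The *share* $\sigma_i(x)\in H_i$ is obtained from $R_i$ by setting to zero every coordinate $Q$ that contains the level-$j_i$ cell of $x$. Encode each $H_i$ by binary words of a fixed positive length, and set

$$f_R(x)=\big[\,x(R_0)\ \ \underbrace{1\cdots1}_{L}\,0\ \ \sigma_1(x)\ \sigma_2(x)\cdots\big].$$

Let $\mathcal G$ consist of all the $f_R$. Property (i) is immediate.

Suppose $C_i$ occurs in the sample. Then each $Q\in\mathcal Q_i$ omits the cell of some sample point, and the share at that point reveals $R_i(Q)$. So the learner knows $R_i$, and by (3) it knows $R_{i-1},\dots,R_0$. These determine at least the first $i$ digits of $f_R(x)$ for every $x$. This proves (ii).

For (iii), draw $R_0$ uniformly, and then draw each $R_i$ uniformly subject to (3). Fix a sample in which no $C_i$ occurs. The set $Q_i$ of its level-$j_i$ cells belongs to $\mathcal Q_i$. Let

$$V_i=(R_i(Q))_{Q\ne Q_i}.$$

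Given $R_0,\dots,R_{i-1}$, the vector $V_i$ is uniform, because the omitted coordinate absorbs the constraint (3). By induction, $V=(V_i)_{i\ge1}$ is independent of $R_0$.

All shares at the sample points are functions of $V$. Hence, once $V$ and the seed are fixed, the hypothesis depends only on the $n$ leading digits, and takes at most $2^n$ values. If $R_0\ne R_0'$, the leading digits of $f_R$ and $f_{R'}$ differ on a set of measure $1/2$, so $d(f_R,f_{R'})\ge1/6>2\epsilon$. Each hypothesis can therefore be accurate for at most one value of $R_0$. Since $R_0$ is still uniform on $L$ values, (iii) follows. ∎

**Proof of Theorem 1:**

*Step 1: (b) implies (a).* Let $\mathcal F$ be learnable from $\mathcal Y$, and fix $\epsilon,\delta>0$. Choose $m_1<m_2<\cdots$ and algorithms $A_i$ that use $m_i$ samples of $\mathcal Y$ and fail at accuracy $\epsilon$ with probability at most $\delta2^{-i}$, for every target. Let $\nu_i$ be the law of $(\mathcal Y_1,\dots,\mathcal Y_{m_i})$, and put

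$$\nu=\sum_{i\ge1}\nu_i .$$

This is a $\sigma$-finite measure on $X^*$.

List all finite tuples of positive indices, and let $Z_k\in X^*$ be the corresponding tuples of entries of $\mathcal X$. Apply Lemma 1. By (i) we have $\nu(D)\le1$, and hence $\nu_i(D)\to0$. The probability that $X^*\setminus D$ fails to occur in $\mathcal Y$ is at most $\nu_i(D)$ for every $i$. Thus $X^*\setminus D$ is certain for $\mathcal Y$. By (b) it is certain for $\mathcal X$, and (ii) gives $T<\infty$ almost surely.

Choose $k$ with $\Pr(T>k)\le\delta$. Choose $n$ so that $Z_1,\dots,Z_k$ involve only $\mathcal X_1,\dots,\mathcal X_n$. The new algorithm runs the stopping rule for $k$ steps, without looking at the labels. If it stops, $Z_T$ almost surely has length $m_i$ for some $i$, and $A_i$ is applied to this tuple and its labels with a fresh seed.

Let $e_f(z)$ be the probability that this last operation fails on the tuple $z$ when the target is $f$. By (i), the total failure probability is at most

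$$\delta+\int e_f\,d\nu\le\delta+\sum_{i\ge1}\delta2^{-i}=2\delta .$$

Since $n$ does not depend on $f$, this proves (a).

*Step 2: approximating a missing pattern.* Suppose $B$ is certain for $\mathcal Y$ and absent from $\mathcal X$ with probability $c>0$. For each $i$, there are finitely many index tuples such that, with probability at least $1-2^{-i-1}$, one of the corresponding tuples of $\mathcal Y$ lies in $B$. By inner regularity of their laws, there are a compact $K_i\subseteq B$ and an integer $m_i$ such that

$$\Pr(K_i\text{ occurs in }\mathcal Y_1,\dots,\mathcal Y_{m_i})\ge1-2^{-i}.\tag{4}$$

Let $K_i^j$ be the union of the products of level-$j$ cells that meet $K_i$. These simple patterns decrease to $K_i$ as $j\to\infty$. A sample of size $n$ has only finitely many tuples of the relevant lengths. So for each $n$ and $i$ we can take $C_{n,i}=K_i^j$ with $j$ so large that

$$\Pr(C_{n,i}\text{ occurs in }\mathcal X_1,\dots,\mathcal X_n\text{ but }K_i\text{ does not})\le2^{-n-i}.\tag{5}$$

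*Step 3: the separating family.* Let $\mathcal G_n$ be the family of Lemma 2 for the patterns $(C_{n,i})_{i\ge1}$ and $L=4^n$. Put $\mathcal F=\bigcup_n\mathcal G_n$.

A single label identifies $n$, and $K_i\subseteq C_{n,i}$ for every $n$. Hence (4) gives $r(m_i,3^{-i};\mathcal F,\mathcal Y)\le2^{-i}$, so $\mathcal F$ is learnable from $\mathcal Y$.

By (5), with probability at least $c-2^{-n}$ none of the $C_{n,i}$ occurs in $\mathcal X_1,\dots,\mathcal X_n$. Averaging over the prior on $\mathcal G_n$ gives

$$r(n,\epsilon;\mathcal F,\mathcal X)\ge(c-2^{-n})(1-2^{-n}).$$

The left side is nonincreasing in $n$, so (1) follows. In particular, (a) implies (b). ∎

**Proof of Theorem 2:** Given a coupling, a learner who sees the $\mathcal X$-sample can draw a $\mathcal Y$-sample from its conditional law. When containment holds, the learner has all the labels needed to run an algorithm designed for $\mathcal Y$. This proves "$\le$".

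For the reverse inequality, let $G_j$ be the set of pairs of samples such that every level-$j$ cell met by the $\mathcal Y$-sample is met by the $\mathcal X$-sample. The sets $G_j$ are both open and closed, and they decrease to the containment event. Let $\kappa_j$ be the least probability of $G_j^c$ under a coupling.

The set of couplings is weakly compact. A limit point of the minimizers gives every $G_j^c$ probability at most $\lim_l\kappa_l$. Hence the minimum in (2) is attained and equals $\lim_j\kappa_j$.

Apply the max-flow min-cut theorem, that is, the finite case of Strassen's theorem [22], to the two random sets of cells. It yields a collection $\mathcal A$ of nonempty sets of level-$j$ cells such that

$$\begin{aligned}\kappa_j={}&\Pr(\text{the cell set of the }\mathcal Y\text{-sample belongs to }\mathcal A)\\&-\Pr(\text{the cell set of the }\mathcal X\text{-sample contains a member of }\mathcal A).\end{aligned}$$

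For each member of $\mathcal A$, form the product of its cells, and let $C$ be the union of these products. Let $p_Y$ and $p_X$ be the probabilities that $C$ occurs in the two samples. Then $p_Y-p_X\ge\kappa_j$. Lemma 2, with every $C_i$ equal to $C$, gives

$$r(m,\epsilon;\mathcal G,\mathcal Y)\le1-p_Y,\qquad r(n,\epsilon;\mathcal G,\mathcal X)\ge(1-p_X)(1-2^n/L).$$

Let $L\to\infty$, and then $j\to\infty$. ∎

**Remark:** Concept classes cannot distinguish between stationary ergodic inputs with marginal $P$. The mean ergodic theorem is uniform on totally bounded subsets of $L^1(P)$. So minimizing empirical risk over a finite cover, as in [25], learns any family of finite metric entropy from any such input. For concept classes, the counting argument of [5] makes finite entropy necessary under any input law.

## IV. An Application to Alpha-Mixing Inputs

Say that $\mathcal X$ **preserves learnability** if every family learnable from i.i.d. inputs with law $P$ is learnable from $\mathcal X$.

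### A. The Criterion for Ergodic Inputs

Define a probability measure on $X^m$ by

$$\mu_m^{\mathcal X}:=\sum_{t_1,\dots,t_m\ge1}2^{-(t_1+\dots+t_m)}\,\mathrm{Law}(\mathcal X_{t_1},\dots,\mathcal X_{t_m}).$$

**Theorem 3:** *Let $\mathcal X$ and $\mathcal Y$ be stationary and ergodic. Every family learnable from $\mathcal Y$ is learnable from $\mathcal X$ if and only if $\mu_m^{\mathcal Y}\ll\mu_m^{\mathcal X}$ for all $m$. In particular, $\mathcal X$ preserves learnability if and only if*

$$P^m\ll\mu_m^{\mathcal X}\quad\text{for all }m.\tag{6}$$

*If (6) fails, some family learnable from i.i.d. inputs has $r(n,\epsilon;\mathcal F,\mathcal X)=1$ for all $n$ and all $\epsilon<1/12$.*

**Proof:** If $\mu_m^{\mathcal X}(B\cap X^m)=0$ for every $m$, then $B$ is almost surely absent from $\mathcal X$. Otherwise some fixed index tuple produces an element of $B$ with positive probability. The ergodic theorem, applied to the shifts of that tuple, then shows that $B$ is certain. The same holds for $\mathcal Y$, so Theorem 1 gives the first assertion, with $c=1$ in case of failure.

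Now let $\mathcal Y$ be i.i.d. Then $P^m\ll\mu_m^{\mathcal Y}$, so (6) is necessary. Conversely, each term of $\mu_m^{\mathcal Y}$ is the image of some $P^k$ under a map that reorders and repeats coordinates. The image of $\mu_k^{\mathcal X}$ under that map is absolutely continuous with respect to $\mu_m^{\mathcal X}$. So (6) is sufficient. ∎

The next corollary shows that mixing is not necessary for preservation, and that dependence can help.

**Corollary 1:**

*(i) A real stationary ergodic Gaussian sequence of positive variance has exactly the same learnable families as the i.i.d. sequence with its marginal.*

*(ii) Let the $u_t$ be i.i.d. with a nonatomic law. The regressors $\mathcal X_t=(u_t,u_{t-1})$ make strictly more families learnable than i.i.d. inputs with the same marginal.*

*(iii) For every input sequence $\mathcal X$, some family is not learnable from $\mathcal X$ but is learnable from a stationary $1$-dependent sequence with marginal $P$.*

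**Proof:** (i) An ergodic Gaussian sequence has a nonatomic spectral measure. A nonzero trigonometric polynomial has finitely many zeros, so the covariance matrix at any distinct times is nonsingular. Each term of $\mu_m^{\mathcal X}$ is therefore equivalent to its i.i.d. counterpart.

(ii) Inputs at even times are independent, which gives (6). The pattern of pairs of the form $((a,b),(c,a))$ is certain for $\mathcal X$ and almost surely absent from i.i.d. inputs.

(iii) Identify $(X,P)$ with the circle $\mathbb R/\mathbb Z$ under Lebesgue measure. The patterns $B_\theta=\{(x,x+\theta):x\in X\}$ are disjoint, so one of them is null for $\mu_2^{\mathcal X}$. Take i.i.d. uniform $u_t$, and let $\mathcal Y_t$ equal $u_t$ or $u_{t-1}+\theta$ according to independent fair coins. Then $B_\theta$ is certain for $\mathcal Y$, and Theorem 1 applies. ∎

### B. Alpha-Mixing Inputs with Known Law

**Theorem 4:** *A stationary $\alpha$-mixing Markov chain with nonatomic marginal preserves learnability if and only if it is $\beta$-mixing.*

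**Proof:** The law of $(\mathcal X_k,\mathcal X_{2k},\dots,\mathcal X_{mk})$ is within $(m-1)\beta(k)$ of $P^m$ in total variation. Hence $\beta$-mixing implies (6).

Conversely, suppose $P^2\ll\mu_2^{\mathcal X}$. The measure $P^2$ is symmetric and vanishes on the diagonal. So for some $k\ge1$, the law of $(\mathcal X_0,\mathcal X_k)$ is not singular with respect to $P^2$. By (M1) we have $\beta(k)<1$, and (M2) completes the proof. ∎

Thus every such chain that is not $\beta$-mixing is a counterexample to extending [25, Corollary 2] to function families. Chains of this kind go back to Rosenblatt [20]. The next theorem shows that faster mixing does not repair the extension.

**Theorem 5:** *Let $a(k)\in(0,1]$ decrease to zero, and let $q\ge1$ be an integer. There is a stationary process with marginal $P$ that does not preserve learnability, although any $q$ of its variables are independent and $\alpha(k)\le a(k)$ for all $k\ge1$.*

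**Proof:** For each set $e\subset\mathbb Z$ of size $q+1$ and each $i\ge1$, draw a group of signs $(s_{e,i,t})_{t\in e}$ with probability mass function

$$2^{-q-1}\Big(1+a(\operatorname{diam}e)\prod_{t\in e}s_{e,i,t}\Big).$$

Different groups are independent. Let $\mathcal X_t$ list the signs $s_{t+e,i,t}$, indexed by the pairs $(e,i)$ with $0\in e$. This process is stationary.

Every proper part of a group consists of independent fair signs. So any $q$ of the $\mathcal X_t$ are independent. The marginal is an infinite product of fair signs, which we identify with $P$.

The parts of a group at times $t\le0$ and $t\ge k$ are independent unless both are nonempty and together they exhaust the group. In that case $\operatorname{diam}e\ge k$, and their maximal correlation is $a(\operatorname{diam}e)\le a(k)$. By (M3), $\alpha(k)\le\rho(k)\le a(k)$.

Now take $q+1$ distinct times, forming a set $e$. The averages over $i$ of $\prod_{t\in e}s_{e,i,t}$ converge almost surely to $a(\operatorname{diam}e)>0$. The same statistic of $q+1$ independent points converges to zero. So the joint law at these times is singular with respect to $P^{q+1}$. Tuples with repeated times lie on $P^{q+1}$-null diagonals. Hence $\mu_{q+1}^{\mathcal X}\perp P^{q+1}$, and (6) fails. ∎

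The failure can occur even for a family with the usual distribution-free guarantee. Call an algorithm *consistent* if it returns a member of $\mathcal F$ that fits all the labels.

**Theorem 6:** *For every $\lambda\in(0,1)$, there are a countable family $\mathcal F$ and a stationary reversible Markov chain $\mathcal X$, with nonatomic marginal and $\alpha(k)\le\lambda^k$, such that:*

*(i) for i.i.d. inputs from any distribution $Q$, every consistent algorithm achieves $Q(h\ne f)\le\epsilon$ with probability at least $1-\delta$ from $O(\epsilon^{-1}\log(2/(\epsilon\delta)))$ samples, with an absolute implied constant;*

*(ii) $r(n,\epsilon;\mathcal F,\mathcal X)\ge1/2$ for all $n$ and all $\epsilon<1/12$.*

**Proof:** For $n\ge2$, choose a finite regular graph $G_n$ of degree at least $n^2$ and girth at least $2n$, whose simple random walk has norm at most $\lambda$ on mean-zero functions. The nonbipartite Ramanujan graphs of [18] provide such graphs. Let $\Gamma_n$ be the set of paths with $n$ vertices in $G_n$.

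A state is $x=(v_n,u_n)_{n\ge2}$, where $v_n$ is a vertex of $G_n$ and $u_n\in\{0,1\}^{\Gamma_n}$. The $v_n$ perform independent stationary simple random walks. The $u_n$ are redrawn uniformly and independently at every step. The transition operator is a tensor product of self-adjoint operators, and has norm at most $\lambda$ on mean-zero functions. By (M1), $\alpha(k)\le\rho(k)\le\lambda^k$.

For $z\in\{0,1\}^{\Gamma_n}$, let $z^v$ be $z$ with the coordinates of all paths through $v$ set to zero. Let $\mathcal F$ consist of the functions

$$f_{n,z}(x)=\big[\,(\langle z^{v_n},u_n\rangle\bmod2)\ \ \underbrace{1\cdots1}_{n}\,0\ \ z^{v_n}\ \ 000\cdots\big].$$

To prove (i), fix the target $f_{n,z}$. It agrees nowhere with a function that has a different $n$. For $z'\ne z$, it agrees with $f_{n,z'}$ exactly where $v_n$ lies on every path $\gamma$ with $z_\gamma\ne z'_\gamma$.

These agreement sets have VC dimension at most two. Indeed, a shattered triple would give three distinct vertices on one path. By the girth bound, every path in $\Gamma_n$ through the outer two also passes through the middle one, so the triple is not shattered. The $\epsilon$-net theorem [8], applied to the complements of the agreement sets, gives (i).

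To prove (ii), note that with probability at least $1-1/n$ the first $n$ positions of the walk $v_n$ contain no backtracking. They then form a path $\gamma\in\Gamma_n$. Flipping $z_\gamma$ changes no observed label. It does change the leading digit on the set $\{v_n\notin\gamma,\ u_n(\gamma)=1\}$, which has measure at least $(1-1/n)/2$.

For large $n$, the two targets are therefore more than $2\epsilon$ apart. Averaging over uniform $z$ gives $r(n,\epsilon;\mathcal F,\mathcal X)\ge(1-1/n)/2$. Monotonicity in $n$ proves (ii). ∎

### C. Alpha-Mixing Inputs with Unknown Law

The stopping rule in Lemma 1 uses the input law. Under $\alpha$-mixing, at any rate, this knowledge can be dispensed with. Fix nested finite partitions of $X$ that generate its Borel sets.

**Theorem 7:** *For each $m$ and $n$, there is a randomized rule that selects indices $T_1,\dots,T_m\le n$ from $\mathcal X_1,\dots,\mathcal X_n$, using no knowledge of the law, the marginal or the mixing rate, with the following property. For every $\alpha$-mixing process whose marginal $P$ satisfies $P^m\ll\mu_m^{\mathcal X}$, the law of $(\mathcal X_{T_1},\dots,\mathcal X_{T_m})$ converges to $P^m$ in total variation as $n\to\infty$.*

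Suppose an algorithm has worst-case failure probability $\delta$ with $m$ i.i.d. samples. Run on the selected points, it has worst-case failure probability at most $\delta+o(1)$. By Theorem 3, this holds for every $\alpha$-mixing process that preserves learnability. The $o(1)$ term depends on $m$ and on the process, but not on the family or the target.

The proof requires choosing a histogram resolution without knowing the mixing rate.

**Lemma 3:** *Let $\Pi_1,\Pi_2,\dots$ be nested finite partitions of a measurable space. There is a rule $J=J(W_1,\dots,W_{\ell^2})$ such that, for every $\alpha$-mixing process $W$ with marginal $\mu$,*

$$J\to\infty\quad\text{and}\quad\Delta_J\to0\qquad\text{in probability as }\ell\to\infty.$$

*Here $\Delta_j=\sum_{c\in\Pi_j}|\hat\mu(c)-\mu(c)|$, and $\hat\mu$ is the empirical measure of $W_1,\dots,W_{\ell^2}$.*

**Proof:** Split the sample into $\ell$ consecutive blocks of length $\ell$, with empirical measures $p_1,\dots,p_\ell$. The vectors $v_{b,j}=(\sqrt{p_b(c)})_{c\in\Pi_j}$ have Euclidean norm one. Put

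$$S_j=1-\Big\|\frac1\ell\sum_{b=1}^{\ell}v_{b,j}\Big\|^2,\qquad s_j=1-\|Ev_{1,j}\|^2.$$

Define $J$ as the largest $j\le\ell$ with $S_j\le1/j$. The value $j=1$ always qualifies.

By the Cauchy–Schwarz inequality, refining the partition cannot increase any $\langle v_{b,j},v_{b',j}\rangle$. So $S_j$ is nondecreasing in $j$, as is $\Delta_j$.

Applying (M4) to nonadjacent blocks gives

$$E\Big\|\frac1\ell\sum_b v_{b,j}-Ev_{1,j}\Big\|^2\le\frac3\ell+8\alpha(\ell).$$

Hence, for every $j$,

$$E|S_j-s_j|\le\eta_\ell:=2\sqrt{3/\ell+8\alpha(\ell)}.\tag{7}$$

Next let $p_1'$ be an independent copy of $p_1$, with corresponding vector $v'_{1,j}$. By convexity and Cauchy–Schwarz,

$$E\Delta_j\le E\sum_{c\in\Pi_j}|p_1(c)-p_1'(c)|\le2E\|v_{1,j}-v'_{1,j}\|\le2\sqrt{2s_j}.\tag{8}$$

For fixed $j$, the ergodic theorem gives $s_j\to0$. By (7), $S_j\to0$ in probability. Thus $J\to\infty$ in probability.

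Fix $\theta>0$. For large $\ell$, let $j_*$ be the largest $j\le\ell$ with $s_j\le\theta$; this index is not random. If $J>j_*$, then $s_{j_*+1}>\theta$, whereas $S_{j_*+1}\le S_J\le1/J$. So by (7),

$$\Pr(J>j_*)\le\Pr(J<2/\theta)+2\eta_\ell/\theta\to0.$$

On $\{J\le j_*\}$ we have $\Delta_J\le\Delta_{j_*}$. By (8), $\limsup_\ell\Pr(\Delta_J>u)\le2\sqrt{2\theta}/u$ for every $u>0$. Let $\theta\to0$. ∎

**Proof of Theorem 7:**

*Step 1: a process of tuples.* Draw independent lags $I_{t,i}$, independent of $\mathcal X$, with $\Pr(I_{t,i}=k)=2^{-k}$ for $k\ge1$. Put

$$W_t=(\mathcal X_{t+I_{t,1}},\dots,\mathcal X_{t+I_{t,m}}).$$

This process is stationary with marginal $\mu=\mu_m^{\mathcal X}$. Except on an event of probability $m2^{1-k}$, all the $W_t$ with $t\le0$ use only inputs at times at most $k$. Conditioning on the lags therefore gives

$$\alpha_W(2k)\le\alpha(k)+m2^{1-k}.$$

So $W$ is $\alpha$-mixing. Take $\ell=\lfloor\sqrt{n/2}\rfloor$. With probability tending to one, $W_1,\dots,W_{\ell^2}$ use only the first $n$ inputs. Otherwise the rule selects arbitrary indices, which does not affect the limit.

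*Step 2: importance resampling.* Let $\Pi_j$ be the $m$-fold product of the $j$-th partition of $X$, and take $J$ from Lemma 3. Let $\hat P$ be the first marginal of $\hat\mu$. Then

$$\sum_{c\in\Pi_J}|\hat P^m(c)-P^m(c)|\le m\Delta_J.\tag{9}$$

Draw a cell $c\in\Pi_J$ with probability $\hat P^m(c)$. Choose $T$ uniformly among the $t\le\ell^2$ with $W_t\in c$, or arbitrarily if there are none. Output the indices that make up $W_T$.

*Step 3: the law of the output.* Let $c_t\in\Pi_J$ be the cell containing $W_t$, and put $w_t=\hat P^m(c_t)/\hat\mu(c_t)$. Given the data, $t$ is chosen with probability at least $w_t/\ell^2$.

Let $g=dP^m/d\mu$, and let $V$ be an independent uniform index in $\{1,\dots,\ell^2\}$. Since $W_V$ has law $\mu$, every Borel set $A$ satisfies

$$\Pr(W_T\in A)\ge E[w_V1_A(W_V)]\ge P^m(A)-E\big(g(W_V)-w_V\big)_+.\tag{10}$$

It remains to show that the last expectation tends to zero. Let $g_j=P^m(c)/\mu(c)$ on each $c\in\Pi_j$ of positive $\mu$-measure. Then

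$$w_V=g_J(W_V)\,\frac{\mu(c_V)}{\hat\mu(c_V)}+\frac{\hat P^m(c_V)-P^m(c_V)}{\hat\mu(c_V)}.$$

By martingale convergence, $g_j\to g$ $\mu$-almost everywhere. Since $J\to\infty$ in probability and $W_V$ has law $\mu$, it follows that $g_J(W_V)-g(W_V)\to0$ in probability.

Given the data, $c_V$ has law $\hat\mu$. So $|\mu(c_V)/\hat\mu(c_V)-1|$ has conditional mean at most $\Delta_J$. By (9), the last fraction has conditional absolute mean at most $m\Delta_J$. Hence $w_V-g(W_V)\to0$ in probability.

Finally, $(g(W_V)-w_V)_+\le g(W_V)$, and $g(W_V)$ has a fixed integrable law. By uniform integrability, the expectation in (10) tends to zero. It does not depend on $A$, so the convergence holds in total variation. ∎

## V. Discussion and Conclusions

With exact labels, a known input law and a fixed nonatomic test distribution, input sequences are ordered for PAC learning by the patterns they contain almost surely. For stationary ergodic inputs, the transfer principle proved for concept classes in [25] extends to all function families exactly under the absolute continuity condition (6). Alpha-mixing does not imply this condition at any positive rate. When the condition holds, $\alpha$-mixing allows the transfer to be made without knowing the law.

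The necessity proofs use exact labels, and we make no corresponding claim for noisy or quantized labels. The results concern learnability, and do not address the question about uniform laws of large numbers raised in [25] and [26].

Two questions remain. The first is to describe intrinsically the families learnable from every $\alpha$-mixing process with a given marginal. They include all families of finite metric entropy, and by Theorem 5 they omit some families learnable from i.i.d. inputs.

The second is whether Theorem 7 extends to all ergodic inputs. Its proof does not extend. Lemma 3 yields a density estimator that is $L^1$-consistent in probability for every $\alpha$-mixing process on $[0,1]$ with a marginal density, and no such estimator exists for all ergodic processes [1].
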